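\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{conjecture}{Generalized VPN Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rplus}{\mathbb{R}_+}
\newcommand{\U}{\mathcal{U}}
\newcommand{\UT}{\mathcal{U}(T^b)}
\renewcommand{\phi}{\varphi}

\title{A short proof of Olver's theorem on hierarchical hubbing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the generalized VPN problem, an undirected network must be equipped to
carry every symmetric demand pattern that fits in a given capacitated tree $T$.
Olver proved that, among hierarchical hubbing solutions, some cheapest one has
$T$ itself as its hub tree, and can therefore be computed in polynomial time.
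We give a short proof of this theorem, including its stronger edge-by-edge form.
The hubs are placed by moving tokens along a tree one edge at a time, and a
single sum shows that the placement is optimal. No uncrossing or tie-breaking
is needed, and the structural statement uses no outside result beyond the
max-flow min-cut theorem.
\end{abstract}

\section{Introduction}

\subsection{Robust network design}
Let $G=(V,E)$ be a connected undirected graph, in which a unit of capacity on
edge $e$ costs $c(e)\ge 0$, and let $W\subseteq V$ be a set of at least two
\emph{terminals}. A \emph{demand pattern} $D$ gives a demand $D_{ij}\ge0$ to
each unordered pair of terminals. In robust network design~\cite{BK03}, we know
only that $D$ lies in a given set $\U$, the \emph{universe}. We must fix one
route for each pair of terminals, and buy capacities $u:E\to\Rplus$ under which
these routes can carry any $D\in\U$. The cost to be minimized is
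$\sum_{e}c(e)u(e)$.

\subsection{The generalized VPN problem}
Olver and Shepherd~\cite{OS10} studied universes that are described by trees.
Given a tree $T$ with leaf set $W$ and capacities $b:E(T)\to\Rplus$, the
universe $\UT$ contains those $D$ for which sending $D_{ij}$ units along the
$i$-$j$ path of $T$, for all pairs at once, overloads no edge. Robust network
design with this universe is the \emph{generalized VPN problem}. Stars give the
classical hose model~\cite{FST97,DGG99}.

\subsection{Hierarchical hubbing}
One way to build a solution is to take a tree $F$ with leaf set $W$, give its
edges enough capacity to carry the universe, and lay it out in $G$. Its internal
nodes become hubs and its edges become cables, each paid for separately. Such a
solution is a \emph{hierarchical hubbing}~\cite{OS10,FSTW13}. For a fixed $F$
the best layout is found by dynamic programming~\cite{OS10}, so the question is
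which $F$ to use. Olver~\cite{Olver} proved that for the universe $\UT$ the
choice $F=T$ is always optimal.

The core of his proof is an embedding of $T$ into an arbitrary competing tree
$F$. Every edge of $F$ splits the terminals in two, and thereby poses a minimum
cut problem in $T$. Olver chooses minimum cuts of least cardinality, proves an
uncrossing lemma from submodularity, and uses the cuts to define an orientation
of $F$ for each hub. A case analysis shows that the orientation has a unique
sink, where the hub is then placed. Minimum cuts had been used much earlier to
locate communicating facilities on a tree, by Picard and Ratliff~\cite{PR78}
and by Kolen~\cite{Kolen79}.

Our proof starts from arbitrary minimum cuts and never compares two of them.
All nodes of $T$ begin at the root of $F$, and each cut in turn moves its
members by one step. This rule replaces the tie-breaking, the uncrossing lemma,
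the orientations and the sink lemma. The passage from trees to general networks
and the dynamic program are those of~\cite{Olver} and~\cite{OS10}; we prove
both to keep the note self-contained.

The closest precedent for our method is the work of Karzanov~\cite{Karzanov00}
on multifacility location. The plan of solving subproblems independently, and
merging the answers by a map that does not increase distances, is found there.
For trees, a suitable map exists by Bandelt's theorem that median graphs are
retracts of hypercubes~\cite{Bandelt84}. What we add is the one-step rule,
which gives such a map explicitly and is checked in a few lines, so that no
retraction theorem is needed. We have not seen this rule used elsewhere.

\section{Hierarchical hubbing for the generalized VPN problem}

The result we reprove is the following.

\begin{theorem}[Olver~\cite{Olver}]\label{thm:main}
Given $G$, $W$, $T$ and nonnegative rational $c$ and $b$, a cheapest
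hierarchical hubbing for $\UT$ can be computed in polynomial time.
\end{theorem}

\subsection{Preliminaries}
We fix $T$ and $b$ throughout. For $S\subseteq V(T)$, let $\delta(S)$ be the set
of edges of $T$ with exactly one end in $S$, and let $b(\delta(S))$ be their
total capacity.

\begin{definition}
A \textbf{hub tree} is a tree $F$ with leaf set $W$. The \textbf{cable
capacity} $q_F(f)$ of an edge $f\in E(F)$ is the maximum, over $D\in\UT$, of the
total demand between terminals on opposite sides of $f$.
\end{definition}

\begin{definition}
An \textbf{$F$-embedding} $\phi$ into $G$ sends each node $x$ of $F$ to a vertex
$\phi(x)$ of $G$, fixing the terminals, and each edge $xy$ of $F$ to a simple
$\phi(x)$-$\phi(y)$ path, possibly with no edges. An \textbf{$F$-hubbing} for
$\UT$ is an $F$-embedding $\phi$ together with capacities $u:E\to\Rplus$ such
that
\[
  u(e)\ \ge \sum_{f\in E(F):\,e\in\phi(f)} q_F(f)\qquad\text{for all }e\in E .
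\]
Its cost is $\sum_e c(e)u(e)$. A \textbf{hierarchical hubbing} is an $F$-hubbing
for some hub tree $F$.
\end{definition}

The definition of $\UT$ gives $q_T\le b$. Also, if $A$ is the set of terminals
on one side of an edge $f$ of $F$, then
\begin{equation}\label{eq:cut}
  q_F(f)=\min\{\,b(\delta(S)) : S\subseteq V(T),\ S\cap W=A\,\}.
\end{equation}
Indeed, demands within $A$ or within $W\setminus A$ may be set to zero. So
$q_F(f)$ is the largest total flow that can be sent along paths of $T$ from $A$
to $W\setminus A$ within the capacities $b$, and \eqref{eq:cut} is the max-flow
min-cut theorem.

\subsection{Main theorem}
Theorem~\ref{thm:main} is the combination of a structural statement, which we
prove in its edge-by-edge form, and a routine algorithm.

\begin{theorem}[Olver~\cite{Olver}]\label{thm:structure}
For every hierarchical hubbing $(\phi,u)$ for $\UT$, there is a $T$-hubbing
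$(\rho,u)$ for $\UT$ with the same capacities $u$. In particular, a cheapest
$T$-hubbing is a cheapest hierarchical hubbing.
\end{theorem}

\begin{lemma}[Olver and Shepherd~\cite{OS10}]\label{lem:dp}
For rational $c$ and $b$, a cheapest $T$-hubbing for $\UT$ can be computed in
polynomial time.
\end{lemma}

\begin{proof}
Compute $q_T$ from \eqref{eq:cut}, and the shortest path distances $d_c$ of $G$.
Cables may as well follow shortest paths, so we must minimize
$\sum_{vw\in E(T)}q_T(vw)\,d_c(\rho(v),\rho(w))$ over maps $\rho:V(T)\to V$ that
fix $W$. Root $T$ at a terminal $r$, and let $C(v,x)$ be the least cost of the
subtree below $v$ when $v$ is placed at $x$. For a terminal $v\ne r$, this is
$0$ if $x=v$ and $\infty$ otherwise. For every other node,
\[
  C(v,x)=\sum_{w\text{ child of }v}\ \min_{y\in V}
         \bigl(q_T(vw)\,d_c(x,y)+C(w,y)\bigr).
\]
The table takes $O(|V(T)|\,|V|^2)$ operations to fill. The optimum is $C(r,r)$,
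and the minimizers give $\rho$.
\end{proof}

It remains to prove Theorem~\ref{thm:structure}. We embed $T$ into the competing
hub tree, and then follow that tree into $G$.

\paragraph{Tree networks}
Paths in a hub tree $F$ are unique, so a $T$-embedding into $F$ is determined by
a map $\eta:V(T)\to V(F)$ that fixes $W$. The \emph{load} it puts on an edge $f$
of $F$ is
\[
  \lambda(f)=\sum_{vw\in E(T):\,f\in\eta(vw)} b(vw).
\]

\begin{theorem}\label{thm:tree}
For every hub tree $F$, there is a $T$-embedding $\eta$ into $F$ with
$\lambda(f)=q_F(f)$ for all $f\in E(F)$.
\end{theorem}

\begin{proof}
Root $F$ at a terminal $r$. For an edge $f$ of $F$, let $x_f$ be its lower end,
and let $X_f$ consist of $x_f$ and its descendants. Let $S_f$ be any set
attaining the minimum in \eqref{eq:cut} for $A=X_f\cap W$.
\begin{quote}
Put a token at $r$ for each node of $T$. Go through the edges $f$ of $F$ in
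order of depth, from the top. In round $f$, every token in $S_f$ moves one edge
towards $x_f$, unless it is already there. Let $\eta(v)$ be the final position
of token $v$.
\end{quote}
A terminal $i$ lies in $S_f$ exactly when $f$ is on the path from $r$ to $i$.
These edges are processed in their order along the path, so token $i$ walks down
the path, and $\eta(i)=i$.

Let $d$ denote distance in $F$, counted in edges. If two tokens are both in
$S_f$, round $f$ does not increase their distance: stepping towards $x_f$ takes
the two ends of any edge of the tree to equal or adjacent vertices, and hence
takes any path to a walk that is no longer. If exactly one is in $S_f$, their
distance grows by at most $1$; if neither is, it is unchanged. All tokens start
together, so for $vw\in E(T)$ the distance $d(\eta(v),\eta(w))$ is at most the
number of $f$ with $vw\in\delta(S_f)$. Therefore
\begin{equation}\label{eq:sum}
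  \sum_{f}\lambda(f)
  =\sum_{vw\in E(T)} b(vw)\,d(\eta(v),\eta(w))
  \le\sum_{f} b(\delta(S_f))
  =\sum_{f} q_F(f).
\end{equation}
On the other hand, $\lambda(f)=b(\delta(\eta^{-1}(X_f)))$, and
$\eta^{-1}(X_f)\cap W=X_f\cap W$. So \eqref{eq:cut} gives $\lambda(f)\ge q_F(f)$
for every $f$, and by \eqref{eq:sum} equality holds for every $f$.
\end{proof}

\paragraph{General networks}
Let $(\phi,u)$ be an $F$-hubbing for $\UT$, and take $\eta$ from
Theorem~\ref{thm:tree}. Place each node $v$ of $T$ at $\rho(v)=\phi(\eta(v))$.
For an edge $vw$ of $T$, the paths $\phi(f)$ with $f\in\eta(vw)$ join up into a
walk from $\rho(v)$ to $\rho(w)$; let $\rho(vw)$ be a simple path with the same
ends inside this walk. An edge $e$ of $G$ can lie on $\rho(vw)$ only if
$e\in\phi(f)$ for some $f\in\eta(vw)$. Since $q_T\le b$, it follows that
\[
  \sum_{vw:\,e\in\rho(vw)} q_T(vw)
  \ \le \sum_{f:\,e\in\phi(f)} \lambda(f)
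  \ = \sum_{f:\,e\in\phi(f)} q_F(f)
  \ \le\ u(e).
\]
Thus $(\rho,u)$ is a $T$-hubbing. This proves Theorem~\ref{thm:structure}, and
with Lemma~\ref{lem:dp} it proves Theorem~\ref{thm:main}. \qed

\section{Connection to the VPN Conjecture}

For the hose model, Gupta et al.~\cite{GKKRY01} showed that routing through a
single hub is as cheap as the best tree routing. Goyal, Olver and
Shepherd~\cite{GOS13} later proved the VPN Conjecture, which says that no choice
of routes beats the best tree routing. Theorem~\ref{thm:structure} is the
analogue of the first result for $\UT$. The analogue of the second was proposed
in~\cite{OS10}.

\begin{conjecture}
For the universe $\UT$, a cheapest $T$-hubbing is optimal among all solutions
that fix one route for each pair of terminals.
\end{conjecture}

As Olver observed, Theorem~\ref{thm:structure} reduces the conjecture to showing
that some hierarchical hubbing, with any hub tree, is optimal. Our argument does
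not settle this. For arbitrary routes, the pairs that use a given edge need not
be the pairs across a bipartition of $W$, and then \eqref{eq:cut} no longer
supplies the cuts that move the tokens.

\end{document}
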